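# Divergence and Optimal Truncation of the Moment Expansion for Markov Decision Processes with Dirichlet Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transitions of a Markov decision process carry a Dirichlet posterior, the expected return is commonly approximated by expanding it in central moments and stopping at second order. We ask what the further terms buy. Consider a stationary policy, known rewards in $[-1,1]$, discount factor $\alpha$, horizon $H=1/(1-\alpha)$, and independent Dirichlet rows with total counts at least $M$.

The expansion always converges if $\alpha\le 1/3$. For each larger $\alpha$, it diverges in a two-state model for every $M$. Its partial sums are nevertheless accurate for any number of states and actions. For $K$ up to a small multiple of $M/H$, dropping the terms of order $K$ and above costs at most $H(CKH/M)^{\lceil K/2\rceil}$, which is tight up to the absolute constant $C$ when $\alpha\ge1/3$. Finally, for $\alpha>1/3$ and a bounded number of states and actions, the best worst-case error of any truncation is $e^{-c(\alpha)M+o(M)}$, with $c(\alpha)$ given explicitly.

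## 1. Introduction

The return of a policy in a Markov decision process (MDP) is a nonlinear function of the transition probabilities. When these are uncertain, the expected return differs from the return of the mean model. Mannor et al. (2007) described the difference by a series whose $k$-th term involves the $k$-th central moments of the transitions. Delage and Mannor (2007; 2010) based their method for percentile optimization under Dirichlet uncertainty on the second order truncation of this series, reasoning that higher moments become small as data accumulate. The method is reviewed by Ghavamzadeh et al. (2015).

This leaves a practical question. With a given amount of data, how accurate can the expansion be made by keeping more terms? To our knowledge, the available remainder estimates are asymptotic in the count $M$ for a fixed model. A direct norm bound on the terms is useful only when $M$ is of order $|S|H^2$, where $|S|$ is the number of states.

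Later work has mostly gone around the series. Uncertainty Bellman equations (O'Donoghue et al., 2018) assume an acyclic model, in which all the corrections vanish. Valdettaro and Faisal (2024) optimize the expected return by sampling models. Azar et al. (2013) and Li et al. (2024) bound the fluctuations of a value estimate by $\sqrt{H^3/M}$, up to logarithms. The latter use a high order expansion and need only $M$ of order $H$, again up to logarithms. They replace the terms by positive majorants, so they do not estimate the error of a truncation. Low order expansions also appear for random walks in a Dirichlet environment (Enriquez & Sabot, 2006).

In this paper we answer the question for independent Dirichlet rows, stationary policies and known bounded rewards. Section 2 defines the expansion. Section 3 shows that $1/3$ is the largest discount factor at which it always converges. It then bounds the error at every order up to a small multiple of $M/H$, with no dependence on the size of the MDP. In particular, once $M$ exceeds a constant multiple of $H$, the second order approximation has error $O(H^3/M^2)$. Section 4 finds the exact exponential rate of the best truncation for MDPs of bounded size. All results concern the expected return, which is the quantity that the series approximates.

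## 2. Background

### 2.1. The Uncertain MDP

A *model* has finite state and action sets $S$ and $A$, an initial distribution $q$, a known reward vector $r\in[-1,1]^S$, and a discount factor $\alpha\in(0,1)$. The transition matrix $P$ has a row $P_y$ for each pair $y=(s,a)$. The rows are independent. Each is either known, or Dirichlet on the support of its mean $\bar P_y$ with parameter vector $M_y\bar P_y$, where $M_y\ge M$. Individual parameters may be arbitrarily small. We write
$$H=\frac1{1-\alpha},\qquad m=\frac MH,\qquad \delta=\frac{1-\alpha}{2\alpha}.$$

A stationary, possibly randomized, policy $\pi$ is represented by the matrix $\Pi(s,(s',a))=\pi(s,a)1\{s=s'\}$. Its return is $V(P)=q^\top v$, where $v=(I-\alpha\Pi P)^{-1}r$.

### 2.2. The Moment Expansion

Let $\Delta=P-\bar P$, $X=(I-\alpha\Pi\bar P)^{-1}$ and $Z=\alpha X\Pi\Delta$. Iterating the identity $v=Xr+Zv$ gives
$$\mathbb E V=\sum_{k<K}T_k+R_K,\qquad T_k=\mathbb E\,[q^\top Z^kXr],\qquad R_K=\mathbb E\,[q^\top Z^Kv].\tag{1}$$
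Equivalently, $T_k$ is the coefficient of $t^k$ in $\mathbb EV(\bar P+t\Delta)$. The nominal return is $T_0$, and $T_1=0$. The objective of Delage and Mannor is $F(\pi)=T_0+T_2$, whose error is $R_3$.

### 2.3. Two Small Models

Our lower bounds come from two models with two states and one action.

**The machine.** A machine starts in a working state with reward 1. At each step it fails with probability $\tilde p\sim\mathrm{Beta}(Mp,M(1-p))$, after which it earns nothing. Put
$$V_0=\frac1{1-\alpha+\alpha p},\qquad \xi=\alpha V_0(\tilde p-p).$$
Then $V(\bar P+t\Delta)=V_0/(1+t\xi)$.

**The switch.** States 1 and 2 have rewards $1$ and $-1$, and the process starts in state 1. It leaves state $i$ with probability $\tilde p_i$, where $\tilde p_1,\tilde p_2$ are independent copies of $\tilde p$. The Bellman equations give
$$v_1-v_2=\frac{2}{1-\alpha+\alpha(\tilde p_1+\tilde p_2)},\qquad (1-\alpha)v_1=1-\alpha\tilde p_1(v_1-v_2).$$
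By symmetry, $\mathbb Ev_1=\mathbb E[1/(1-\alpha+\alpha(\tilde p_1+\tilde p_2))]$. The same computation applies to $\bar P+t\Delta$. Hence $\mathbb EV(\bar P+t\Delta)=V_0\,\mathbb E[1/(1+t\xi)]$, where now
$$V_0=\frac1{1-\alpha+2\alpha p},\qquad \xi=\frac{\tilde p_1+\tilde p_2-2p}{2(p+\delta)}.$$

In both models,
$$T_k=V_0\,\mathbb E(-\xi)^k,\qquad R_K=V_0\,\mathbb E\,\frac{(-\xi)^K}{1+\xi}.\tag{2}$$

## 3. Accuracy of the Expansion

### 3.1. The Case of the Full Series

**Theorem 3.1:** *If $\alpha\le1/3$, then $\sum_kT_k=\mathbb EV$ for every model and policy. If $\alpha>1/3$, there is a choice of $p$ for which the switch has $T_{2k}\to\infty$ for every $M$.*

*Proof.* Let $p_{\min}$ be the smallest positive entry of $\bar P$. Since $P_y$ is supported within the support of $\bar P_y$, we have $\|\Delta_y\|_1\le2(1-p_{\min})$. For $\alpha\le1/3$ this gives $\|Z\|_\infty\le1-p_{\min}$, so $R_K\to0$.

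For $\alpha>1/3$ we have $\delta<1$. Choose $p>0$ with $2p+\delta<1$. Then $\mathbb P(\xi>1)>0$, and (2) gives the claim. ∎

Divergence does not require an unusual model. In the machine it occurs whenever $\alpha(1-p)>1/2$, for instance when $\alpha=0.8$ and $p=0.3$. If the initial state is drawn from many independent copies of such a machine, the series before taking expectations diverges with probability close to one. A bound that ignores the size of the MDP therefore cannot rest on $Z$ being small.

### 3.2. The Size of One Term

A row contributes to $T_k$ only when it occurs at least twice, so frequently revisited rows appear dangerous. However, a row is revisited often only if most of its transitions lead back to it, and then it matters little which transition was taken. We show that these effects cancel.

We will need complex discount factors. Let $T_k(\beta)$ denote $T_k$ with $\alpha$ replaced by a complex $\beta$, where $|\beta|\le\alpha$. Write $\mathbb E_y$ for expectation over a next state $J\sim\bar P_y$. Let $\mathcal D_k$ be the set of permutations of $\{1,\dots,k\}$ without fixed points, and let $\#\sigma$ be the number of cycles of $\sigma$. The first lemma is a standard moment computation.

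**Lemma 3.2:** *For $u_1,\dots,u_b\in\mathbb C^S$, put $\hat u_i=u_i-\bar P_yu_i$. Then*
$$\Big|\mathbb E\prod_{i=1}^b\Delta_yu_i\Big|\le\sum_{\sigma\in\mathcal D_b}M^{\#\sigma-b}\prod_{\text{cycles }B\text{ of }\sigma}\mathbb E_y\prod_{i\in B}|\hat u_i(J)|.$$

*Proof.* For a known row the left side is zero. Otherwise write $P_y=G/\Gamma$, where $G$ has independent Gamma coordinates and their sum $\Gamma$ is independent of $P_y$. Then $\Delta_yu_i=G\hat u_i/\Gamma$.

The joint cumulant of $(G\hat u_i)_{i\in B}$ is $(|B|-1)!\,M_y\,\mathbb E_y\prod_{i\in B}\hat u_i(J)$. It vanishes when $|B|=1$, and $(|B|-1)!$ counts the cyclic orders on $B$. Expand $\mathbb E\prod_iG\hat u_i$ in cumulants, divide by $\mathbb E\Gamma^b\ge M_y^b$, and use $M_y\ge M$. ∎

Let $N_\beta=(I-\beta\bar P\Pi)^{-1}$ be the resolvent of the mean chain on state-action pairs. Put $N=N_\alpha$ and $L_z=N(z,z)$. Then
$$0\le N(y,z)\le L_z,\qquad 1\le L_z\le H,\qquad \sum_zN(y,z)=H.$$
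Define $U=\beta\Pi N_\beta$ and $w_y(j,z)=|U(j,z)-\mathbb E_yU(J,z)|$.

**Lemma 3.3:** *For each pair $y$ there are functions $g\ge0$ and $\zeta\in[0,1]$ such that*
$$w_y(j,z)\le g(j,z)+3\zeta(j)N(y,z)$$
*and*
$$g(j,z)\le L_z,\qquad \sum_zg(j,z)\le H,\qquad \mathbb E_yg(J,z)\le\frac{N(y,z)}{L_y},\qquad \mathbb E_y\zeta(J)^2\le\frac1{L_y}.$$

*Proof.* Start the mean chain of pairs $(Y_t)$ from the distribution $\Pi(j,\cdot)$, and let $\tau\ge0$ be its hitting time of $y$. Set
$$g_\beta(j,z)=\mathbb E\sum_{t<\tau}\beta^{t+1}1\{Y_t=z\},\qquad h_\beta(j)=\mathbb E\beta^{\tau+1},$$
with $\beta^\infty=0$. Bars will denote averages under $\mathbb E_y$. The Markov property gives
$$U(j,z)=g_\beta(j,z)+h_\beta(j)N_\beta(y,z),\qquad N_\beta(y,z)=\frac{1\{z=y\}+\bar g_\beta(z)}{1-\bar h_\beta}.$$
At $\beta=\alpha$ this yields $1-\bar h_\alpha=1/L_y$ and $1\{z=y\}+\bar g_\alpha(z)=N(y,z)/L_y$. Since also $g_\alpha\le\Pi N$, the function $g=g_\alpha$ has the three required properties.

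We have $|g_\beta|\le g$, so the bound on $w_y$ holds with
$$3\zeta(j)=\frac1{L_y}+\frac{|h_\beta(j)-\bar h_\beta|}{L_y|1-\bar h_\beta|}.$$
From $|\bar h_\beta|\le\bar h_\alpha$ we get $L_y|1-\bar h_\beta|\ge1$, and hence $\zeta\le1$. Finally,
$$\mathbb E_y|h_\beta-\bar h_\beta|^2\le1-|\bar h_\beta|^2\le2|1-\bar h_\beta|.$$
The root mean square of $3\zeta$ is therefore at most $(1+\sqrt2)/\sqrt{L_y}$. ∎

**Lemma 3.4:** *For $b\ge2$ and $0\le a\le b$, let*
$$\Phi_y(z_1,\dots,z_a)=\max_{z_{a+1},\dots,z_b}\ \mathbb E_y\Big[\prod_{i\le a}w_y(J,z_i)\prod_{i>a}\frac{w_y(J,z_i)}{L_{z_i}}\Big].$$
*Then $\sum_{z_1,\dots,z_a}\Phi_y\le4^bH^a/L_y$.*

*Proof.* Apply Lemma 3.3 to each factor and expand the product. The numerical coefficients sum to $4^b$, so it suffices to bound the contribution of each term by $H^a/L_y$. A factor with $i>a$ becomes $g/L_{z_i}$ or $\zeta N(y,z_i)/L_{z_i}$. Both lie in $[0,1]$ and have mean square at most $1/L_y$.

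Suppose some factor with $i\le a$ uses $g$. Bound the factors with $i>a$ by 1, and sum over $z_1,\dots,z_a$ inside the expectation. The sum of the chosen factor has mean at most $H/L_y$. Each other sum is at most $H$.

Otherwise the term equals $\prod_{i\le a}N(y,z_i)$ times the mean of a product of $b\ge2$ variables. Each variable lies in $[0,1]$ and has mean square at most $1/L_y$. By Cauchy–Schwarz this mean is at most $1/L_y$, for every choice of the $z_i$. Summing the remaining product gives $H^a$. ∎

We can now dominate every term by a moment of one scalar variable. Let $\mu_k(m)=\sum_{\sigma\in\mathcal D_k}m^{\#\sigma-k}$. This is the $k$-th central moment of a Gamma variable with mean 1 and shape $m$.

**Theorem 3.5:** *For every model, policy, $k\ge1$ and $|\beta|\le\alpha$, we have $|T_k(\beta)|\le4^kH\mu_k(m)$. In particular,*
$$|T_k(\beta)|\le H\,(32kH/M)^{\lceil k/2\rceil}\qquad\text{if }k\le M/(4H).\tag{3}$$

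*Proof.* Extend $r$ to pairs by $r(s,a)=r(s)$. Since $(I-\beta\Pi\bar P)^{-1}\Pi=\Pi N_\beta$,
$$T_k(\beta)=\sum_{y_1,\dots,y_{k+1}}(q^\top\Pi N_\beta)(y_1)\ \mathbb E\Big[\prod_{i=1}^k\Delta_{y_i}U(\cdot,y_{i+1})\Big]\,r(y_{k+1}).$$
The expectation factors over distinct rows. Applying Lemma 3.2 to each row gives $|T_k(\beta)|\le\sum_{\sigma\in\mathcal D_k}M^{\#\sigma-k}W_\sigma$, where
$$W_\sigma=\sum (q^\top\Pi N)(y_1)\prod_{B}\mathbb E_{y_B}\prod_{i\in B}w_{y_B}(J,y_{i+1}).$$
Here the sum runs over $y_{k+1}$ and over one label $y_B$ for each cycle $B$, with $y_i=y_B$ for $i\in B$.

Regard the cycles, together with $\{k+1\}$, as blocks. Say that index $i$ *opens* a block if $i+1$ is its smallest element. Every block except the one containing 1 is opened by exactly one index, which lies in a block with a smaller minimum. This makes the blocks a rooted tree. If cycle $B$ has $a_B$ children, then $\sum_Ba_B=\#\sigma$.

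The factor of $B$ is at most $\Phi_{y_B}$, evaluated at the labels of its children, times the product of $L_{y_{i+1}}$ over the indices $i\in B$ that open nothing. For each cycle $B'$, exactly $|B'|-1$ indices $i$ open nothing and have $i+1\in B'$. Regrouping the factors $L$ therefore gives
$$W_\sigma\le\sum(q^\top\Pi N)(y_1)\prod_BL_{y_B}^{|B|-1}\,\Phi_{y_B}(\text{labels of the children of }B).$$

Sum from the leaves toward the root. By Lemma 3.4, whatever its own label, cycle $B$ contributes at most
$$4^{|B|}H^{a_B}L_{y_B}^{|B|-2}\le4^{|B|}H^{a_B+|B|-2}.$$
The sum over $y_1$ contributes $H$. Hence $W_\sigma\le4^kH^{1+k-\#\sigma}$, which proves the first claim.

For (3), put $j=k-\#\sigma\ge\lceil k/2\rceil$. The cycle lengths, each reduced by one, form a composition of $j$. There are $2^{j-1}$ compositions, so at most $2^{j-1}k!/(k-j)!\le\frac12(2k)^j$ permutations have a given $j$. Thus $\mu_k(m)\le(2k/m)^{\lceil k/2\rceil}$ when $k\le m/4$. Finally, $4^k\le16^{\lceil k/2\rceil}$. ∎

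### 3.3. The Case of a Truncated Series

The remainder cannot be bounded by summing the omitted terms, since their sum may diverge. We first cut off the time horizon smoothly, which makes the series finite. Passing through polynomials to control an asymptotic expansion is similar in spirit to the method of Chen et al. (2024) for random matrices.

**Theorem 3.6:** *There are absolute constants $0<c_0<1<C$ such that the following holds for $1\le K\le m/C$. Every model and policy satisfies*
$$|R_K|\le H\,(CK/m)^{\lceil K/2\rceil}.$$
*If $\alpha\ge1/3$, the machine with $p=1/(16H)$ satisfies*
$$|R_K|\ge H\,(c_0K/m)^{\lceil K/2\rceil}.$$

*Proof of the upper bound.* Take $C\ge3000$ and $n=\lfloor M/3000\rfloor\ge1$. Let $\chi(\ell)$ equal 1 for $\ell\le n$, equal 0 for $\ell\ge2n$, and be linear in between. For $f(\beta)=\sum f_\ell\beta^\ell$, put $f^\chi(\beta)=\sum\chi(\ell)f_\ell\beta^\ell$. This de la Vallée Poussin mean is twice one Fejér mean minus another. Hence $\max|f^\chi|\le3\max|f|$ on every circle about 0 within the disc of convergence.

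Let $\mathcal V(\beta)$ be the expected return at discount $\beta$. Its coefficient of $\beta^\ell$ is $\mathbb E\,q^\top(\Pi\bar P+\Pi\Delta)^\ell r$. The part of degree $k$ in $\Delta$ is the corresponding coefficient of $T_k(\beta)$. Thus $\mathcal V^\chi=\sum_{k<2n}T_k^\chi$, and
$$R_K=(\mathcal V-\mathcal V^\chi)(\alpha)-\sum_{k<K}(T_k-T_k^\chi)(\alpha)+\sum_{K\le k<2n}T_k^\chi(\alpha).\tag{4}$$
We bound the three parts in turn. Note that (3) holds on any circle of radius $\gamma\in(0,1)$, with $H_\gamma=1/(1-\gamma)$ in place of $H$. Also $|T_0|\le H_\gamma$ there.

The first part has modulus at most $H\alpha^{n+1}\le He^{-m/3000}$.

For the second part take $\gamma=\sqrt\alpha$, so that $H_\gamma\le2H$. The function $T_k-T_k^\chi$ vanishes to order $n+1$ at 0. The Schwarz lemma gives
$$|(T_k-T_k^\chi)(\alpha)|\le8H\alpha^{(n+1)/2}(64k/m)^{\lceil k/2\rceil},$$
where the last factor is 1 for $k=0$. Since $64k/m\le1/2$, the sum over $k<K$ is at most $24He^{-m/6000}$.

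For the third part, use $\gamma=\alpha$ when $kH\le4n$. When $kH>4n$, use $\gamma=1-k/(4n)\in(1/2,\alpha)$, for which $H_\gamma=4n/k<H$. The polynomial $T_k^\chi$ has degree at most $2n$. Its maximum modulus therefore grows from radius $\gamma$ to radius $\alpha$ by a factor of at most $\gamma^{-2n}\le2^k$. In both cases (3) applies, and with $j=\lceil k/2\rceil$ we obtain
$$|T_k^\chi(\alpha)|\le3Ha_j,\qquad a_j=\min\{256j/m,\ 512n/M\}^j.$$
Now $a_{j+1}/a_j\le512en/M\le1/2$, and each $j$ arises from at most two values of $k$. So the third part is at most $12Ha_{\lceil K/2\rceil}$.

Set $j=\lceil K/2\rceil$ and use $e^{-x}\le(j/x)^j$. Equation (4) gives
$$|R_K|\le25H(6000j/m)^j+12H(256j/m)^j,$$
which has the stated form.

*Proof of the lower bound.* Here $V_0\ge16H/17$, and $s=\alpha V_0$ lies in $[H/4,H]$. Integration by parts for the Beta law gives $M\,\mathbb E[(\tilde p-p)f(\tilde p)]=\mathbb E[\tilde p(1-\tilde p)f'(\tilde p)]$. Hence the moments $\nu_k=\mathbb E\xi^k$ satisfy
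$$(M+k)\nu_{k+1}=k\big[s(1-2p)\nu_k+s^2p(1-p)\nu_{k-1}\big].\tag{5}$$
They are all nonnegative. Keeping one term on the right at a time gives, for $2\le k\le m/4$,
$$\nu_k\ge\frac{k-1}{400m}\,\nu_{k-2},\qquad \nu_k\ge\frac{(k-1)s(1-2p)}{M+k-1}\,\nu_{k-1}\ge\frac{k-1}{6m}\,\nu_{k-1}.$$
Iterate the first inequality for even $K$, and use the second once for odd $K$. This gives $\nu_K\ge(c_1K/m)^{\lceil K/2\rceil}$ for $K\ge2$, with $c_1>0$ absolute. Substituting the second inequality into (5) also gives $\nu_{K+1}\le s(K/M+4p)\nu_K\le\nu_K/2$.

For even $K$, the inequality $1/(1+\xi)\ge1-\xi$ and (2) give $R_K\ge V_0(\nu_K-\nu_{K+1})$. For odd $K\ge3$, the inequality $V_0/(1+\xi)\le H$ gives $|R_K|\ge V_0\nu_K-H\nu_{K+1}$. In both cases $|R_K|\ge H\nu_K/3$. The case $K=1$ follows from $R_1=R_2$. ∎

**Corollary 3.7:** *There are absolute constants $C',c'>0$ such that the following hold in every model with $M\ge C'H$.*

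1. *For every policy, the nominal return has error at most $C'H^2/M$, and $F$ has error at most $C'H^3/M^2$.*
2. *Some order $K$, depending only on $M/H$, has error at most $He^{-c'M/H}$ for every policy.*
3. *A policy that maximizes any one of these approximations has expected return within twice the corresponding bound of the best stationary policy.*

*Proof.* Take $K=2$, $K=3$ and $K=\lfloor m/(eC)\rfloor$. The last claim holds because the bounds are uniform over policies. ∎

The upper bounds also hold in the frequentist setting of Mannor et al. (2007), where $P_y$ is the empirical law of $M_y\ge M$ independent draws from $\bar P_y$. There the moment in Lemma 3.2 is a sum over partitions without singletons, and a partition into $i$ blocks has weight at most $M^{i-b}$. The lemma therefore remains true. It is the only place where the upper bounds use the Dirichlet law.

## 4. Optimal Truncation

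A divergent asymptotic series is traditionally stopped near its smallest term (see Boyd, 1999). We now compute the best worst-case accuracy that any stopping order can deliver. Throughout this section $\alpha>1/3$, so $\delta<1$.

Let $\mathrm{kl}(p\|p')$ be the binary relative entropy. For $\varrho>0$ and $\varepsilon\ge0$, define
$$I_\varrho(\varepsilon)=\inf\{\mathrm{kl}(p\|p'):\ 0\le p\le p'\le1,\ \ p'-p\ge\varrho(p+\varepsilon)\}.$$
This is nondecreasing in $\varepsilon$. It is also convex in $\varepsilon$, because kl is jointly convex. The exponent we seek is
$$c(\alpha)=2I_1(\delta)=2\min_{0\le p\le(1-\delta)/2}\mathrm{kl}(p\,\|\,2p+\delta).\tag{6}$$

### 4.1. The Cost of a Large Eigenvalue

We show that no model can give $Z$ a large eigenvalue at a lower cost in relative entropy than the switch. Eigenvalues may be complex, which is why the first lemma allows complex $t$.

**Lemma 4.1:** *If $|t|=1/\varrho$ and $\|\bar P_y+t\Delta_y\|_1=1+2\varepsilon$, then $\mathrm{KL}(\bar P_y\|P_y)\ge I_\varrho(\varepsilon)$.*

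*Proof.* Let $x=P_y(J)/\bar P_y(J)-1$ with $J\sim\bar P_y$. It has mean zero. The norm is $\mathbb E|1+tx|$, and the relative entropy is $\mathbb E\psi(x)$, where $\psi(x)=-\log(1+x)$. Both are linear in the law of $x$. That law is a mixture of mean-zero laws on at most two points. By convexity of $I_\varrho$, and since $I_\varrho(0)=0$, it suffices to treat a law on two points $-s_0<0<s_1$.

Suppose first that $s_1-s_0\ge2\varrho$. The norm equals $\mathbb E\sqrt{1+2x\,\mathrm{Re}\,t+x^2/\varrho^2}$, which is concave in $\mathrm{Re}\,t$. Its derivative at $t=-1/\varrho$ is
$$\frac{s_0s_1}{s_0+s_1}\Big(\frac1{s_1/\varrho-1}-\frac1{1+s_0/\varrho}\Big)\le0.$$
The norm is thus largest at $t=-1/\varrho$. Put $p=\mathbb P(x=s_1)$ and $p'=p(1+s_1)$. The largest norm is $1+2((p'-p)/\varrho-p)$, so $p'-p\ge\varrho(p+\varepsilon)$. Since $\mathbb E\psi(x)=\mathrm{kl}(p\|p')$, the claim follows.

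Suppose now that $s_1-s_0<2\varrho$. Let $x'$ have mean zero and values $-s_0'<0<s_1'$, chosen so that $s_0's_1'=s_0s_1$ and $s_1'-s_0'=2\varrho$. Then $s_0'<s_0$, $s_1'>s_1$, and $x'$ has the same variance as $x$. Because $|1-x'/\varrho|$ is constant,
$$\mathbb E|1+tx|\le\sqrt{1+s_0s_1/\varrho^2}=\mathbb E|1-x'/\varrho|.$$
Let $Q$ be the quadratic that is tangent to $\psi$ at $-s_0'$ and meets it at $s_1'$. Since $\psi'''<0$, we have $\psi\ge Q$ on $(-1,s_1']$. Therefore
$$\mathbb E\psi(x)\ge\mathbb EQ(x)=\mathbb EQ(x')=\mathbb E\psi(x').$$
Apply the first case to $x'$ and use the monotonicity of $I_\varrho$. ∎

The next argument is a complex version of the familiar eigenvalue bound by an ergodicity coefficient (see Seneta, 1981).

**Lemma 4.2:** *Let $D=\sum_y\mathrm{KL}(\bar P_y\|P_y)$. If $Z$ has spectral radius $\varrho>0$, then $D\ge2I_\varrho(\delta)$.*

*Proof.* Take an eigenvector $u$ whose eigenvalue $1/t$ has modulus $\varrho$. It is not constant, since $Z\mathbf 1=0$. The eigenvalue equation reads
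$$u/\alpha=\Pi(\bar P+t\Delta)u.$$
Let the smallest disc containing the entries of $u$ have center $z$ and radius $R>0$. Put $1+2\varepsilon_s=\max_a\|\bar P_{s,a}+t\Delta_{s,a}\|_1$. The rows of $\bar P+t\Delta$ sum to one, so $|u_s/\alpha-z|\le(1+2\varepsilon_s)R$.

Label the states so that $\varepsilon_1\ge\varepsilon_2\ge\cdots$. Move the center a distance $(\varepsilon_1-\varepsilon_2)R$ in the direction of $u_1/\alpha$ (in any direction if $u_1/\alpha=z$). All entries of $u/\alpha$ now lie within $(1+\varepsilon_1+\varepsilon_2)R$ of it. Their smallest enclosing disc has radius $R/\alpha$, so $\varepsilon_1+\varepsilon_2\ge2\delta$. Lemma 4.1 and convexity give $D\ge I_\varrho(\varepsilon_1)+I_\varrho(\varepsilon_2)\ge2I_\varrho(\delta)$. ∎

**Lemma 4.3:** *There is $\lambda=\lambda(\alpha)>0$ such that $2I_\varrho(\delta)\ge c(\alpha)+\lambda\log\varrho$ for all $\varrho>0$.*

*Proof.* The left side is infinite for $\varrho\ge1/\delta$. It suffices to show that it is strictly increasing and convex in $\log\varrho$ for $\varrho<1/\delta$, and then take the tangent at $\varrho=1$.

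In this range, $I_\varrho(\delta)$ is the minimum of the convex function $p\mapsto\mathrm{kl}(p\|p+\varrho(p+\delta))$. We exhibit its minimizer. For $\ell>0$, put $\theta=1/\ell-1/(e^\ell-1)$. As $\ell$ increases, $\theta$ decreases from $1/2$ to 0, and $\ell\theta$ increases from 0 to 1. Set
$$\varrho=\frac{\ell\theta(1-\theta)}{\theta+\delta},\qquad p'=\frac{\delta(1-\theta)}{\theta+\delta},\qquad p=\frac{p'(1-\ell\theta)}{1+\varrho}.\tag{7}$$
Then $\varrho$ increases from 0 to $1/\delta$, and $p'=p+\varrho(p+\delta)$. Direct substitution gives
$$x_1:=\frac p{p'}=\frac{1-\ell\theta}{1+\varrho},\qquad x_0:=\frac{1-p}{1-p'}=\frac{1+\ell-\ell\theta}{1+\varrho}=1+\frac\delta\theta\,\frac\varrho{1+\varrho}.$$
It follows that $\log(x_0/x_1)=\ell=(1+\varrho)(x_0-x_1)$. The partial derivatives of kl are $\log(x_1/x_0)$ and $x_0-x_1$, so this is exactly the condition for a minimum.

By the envelope theorem,
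$$\frac{dI_\varrho(\delta)}{d\log\varrho}=\varrho(p+\delta)(x_0-x_1)=p'(1-x_1)(x_0-x_1).$$
The formulas above show that $p'$ and $x_0$ increase with $\ell$, while $x_1$ decreases. The derivative is therefore positive and increasing. ∎

### 4.2. The Exact Exponent

For $d\ge2$, let
$$\mathcal E_d(M)=\inf_{K\ge1}\ \sup|R_K|,$$
where the supremum is over all policies and all models with discount $\alpha$, counts at least $M$, and $|S|,|A|\le d$.

**Theorem 4.4:** *Fix $\alpha\in(1/3,1)$ and $d\ge2$. As $M\to\infty$,*
$$\mathcal E_d(M)=e^{-c(\alpha)M+o(M)},$$
*with $c(\alpha)$ given by (6). This rate is attained at an order $K=\lambda(\alpha)M+O(1)$.*

*Proof of the upper bound.* Write $c=c(\alpha)$. We first show that
$$\mathbb Ee^{(M-1)D}\le M^{d^3}.\tag{8}$$
Represent a Dirichlet row as $G/\Gamma$, where $G_j$ has shape $a_j$. Let $u_j=\log(G_j/a_j)$ and $\phi(u)=e^u-1-u$. The inequality $\log x\le x-1$, applied to $\Gamma/M_y$, gives
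$$M_y\,\mathrm{KL}(\bar P_y\|P_y)\le\sum_ja_j\phi(u_j).$$
The $u_j$ are independent, with densities proportional to $e^{-a_j\phi}$. Convexity gives $\phi(u/M)\le\phi(u)/M$, so
$$\mathbb Ee^{(1-1/M)a_j\phi(u_j)}=\frac{\int e^{-a_j\phi(u)/M}du}{\int e^{-a_j\phi(u)}du}\le M.$$
There are at most $d^3$ parameters, and $M-1\le(1-1/M)M_y$. This proves (8).

By Lemmas 4.2 and 4.3, the spectral radius $\varrho$ of $Z$ satisfies $\varrho^\lambda\le e^{D-c}$. With $k=\lfloor\lambda(M-1)\rfloor$, inequality (8) yields
$$\mathbb E\varrho^k\le M^{d^3}e^{-ck/\lambda}.$$
Take $K=k+d-1$. Apply Newton interpolation to $z^K$ at the eigenvalues of $Z$, counted with multiplicity. Since $\varrho\le\|Z\|_\infty\le2H$, this gives
$$\|Z^K\|_\infty\le\sum_{j<d}\binom Kj\varrho^{K-j}(4H)^j\le d\,(4HK)^{d-1}\varrho^k.$$
By (1), $|R_K|\le H\,\mathbb E\|Z^K\|_\infty=O(M^{d^3+d}e^{-cM})$. The implied constant depends only on $\alpha$ and $d$.

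*Proof of the lower bound.* Fix a small $\epsilon>0$, depending only on $\alpha$. For $K\le\epsilon M$, Theorem 3.6 gives a two-state model with
$$|R_K|\ge(c_0KH/M)^K\ge(c_0\epsilon H)^{\epsilon M}\ge e^{-cM}.$$

For $K>\epsilon M$, use the switch with the minimizer $p\in(0,1/2)$ of (6). By Stirling's formula, $\tilde p$ satisfies a large deviation principle with speed $M$ and rate $\mathrm{kl}(p\|\cdot)$. By convexity, $\xi$ then has rate
$$i(x)=2\,\mathrm{kl}(p\,\|\,p+(p+\delta)x).$$
In particular, $\mathbb P(\xi\ge1)=e^{-cM+o(M)}$.

For odd $K$ we must rule out cancellation in (2). The derivative of $\mathrm{kl}(p\|p\pm u)$ in $u$ is $u/((p\pm u)(1-p\mp u))$. Since $p<1/2$, it follows that $i(-x)>i(x)$ for $0<x\le p/(p+\delta)$. This range covers all the negative values of $\xi$.

Put $x_*=e^{-2c/\epsilon}$. Compactness and the monotonicity of tail probabilities give $\mathbb P(\xi\le-x)\le o(1)\,\mathbb P(\xi\ge x)$, uniformly in $x\ge x_*$. Integrating against $Kx^{K-1}$, we obtain, uniformly in $K>\epsilon M$,
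$$\mathbb E\xi_-^K\le x_*^K+o(1)\,\mathbb E\xi_+^K=o(1)\,\mathbb E\xi_+^K.$$
The last step uses $x_*^K\le e^{-2cM}$ and $\mathbb E\xi_+^K\ge\mathbb P(\xi\ge1)$.

Finally, $1+\xi$ lies between two positive constants. By (2), $|R_K|$ is therefore at least a constant times $\mathbb E\xi_+^K\ge e^{-cM+o(M)}$. ∎

The exponent is easy to evaluate by setting $\varrho=1$ in (7). For the discount factor $0.8$ used by Delage and Mannor (2007), it is about $0.228$.

For long horizons, the envelope theorem gives $dI_1/d\delta=x_0-x_1=\ell/2$. As $\delta\to0$, we have $I_1(\delta)\to0$, and the equation $\varrho=1$ becomes $\ell=2(1-e^{-\ell})$. Therefore
$$c(\alpha)\sim u_*(1-\alpha)\quad\text{as }\alpha\to1,$$
where $u_*=0.7968\ldots$ is the positive root of $u=1-e^{-2u}$.

## 5. Discussion

For discount factors above $1/3$, the moment expansion cannot in general be read as an identity, whatever the amount of data. The approximation built on it is nonetheless sound. Its natural small parameter is $H/M$, and the size of the MDP does not enter. Each further pair of terms gains a factor of order $KH/M$ in the worst-case bound, until $K$ is comparable to $M/H$.

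The limit in Theorem 4.4 applies to truncation, and not to every use of the terms. The function $t\mapsto\mathbb EV(\bar P+t\Delta)$ is analytic in the ellipse $|t|+|1-t|<1/\alpha$, which contains $[0,1]$. The full sequence $(T_k)$ therefore determines the expected return by analytic continuation.

We have not optimized the absolute constants in Section 3, and those in Theorem 3.6 are large. We have also proved the exact exponent only for MDPs of bounded size. When the size is unrestricted, Corollary 3.7 and Theorem 4.4 place the exponent between $c'(1-\alpha)$ and $c(\alpha)$. Whether it equals $c(\alpha)$ remains open.

## References

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning, 91*.

Boyd, J. P. (1999). The devil's invention: Asymptotic, superasymptotic and hyperasymptotic series. *Acta Applicandae Mathematicae, 56*.

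Chen, C.-F., Garza-Vargas, J., Tropp, J. A., & van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Delage, E., & Mannor, S. (2007). Percentile optimization in uncertain Markov decision processes with application to efficient exploration. *Proc. ICML*.

Delage, E., & Mannor, S. (2010). Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research, 58*.

Enriquez, N., & Sabot, C. (2006). Random walks in a Dirichlet environment. *Electronic Journal of Probability, 11*.

Ghavamzadeh, M., Mannor, S., Pineau, J., & Tamar, A. (2015). Bayesian reinforcement learning: A survey. *Foundations and Trends in Machine Learning, 8*. arXiv:1609.04436.

Li, G., Wei, Y., Chi, Y., & Chen, Y. (2024). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research, 72*.

Mannor, S., Simester, D., Sun, P., & Tsitsiklis, J. N. (2007). Bias and variance approximation in value function estimates. *Management Science, 53*.

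O'Donoghue, B., Osband, I., Munos, R., & Mnih, V. (2018). The uncertainty Bellman equation and exploration. *Proc. ICML*.

Seneta, E. (1981). *Non-negative matrices and Markov chains*. Springer.

Valdettaro, F., & Faisal, A. A. (2024). Offline Bayesian aleatoric and epistemic uncertainty quantification and posterior value optimisation in finite-state MDPs. arXiv:2406.02456.
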